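# Adaptive and Random Step-Sizes Break the Silver Barrier for Iterative Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the iterative projection (proximal gradient) algorithm for sparsity based regularization can converge when only its step-size may vary. For deterministic step-sizes fixed a priori, the optimal worst-case error after $N$ iterations is now known to be of order $N^{-\nu}$, where $\nu=\log_2(1+\sqrt2)=1.27155\ldots$ is the silver exponent. We show that this barrier falls if the step-sizes may depend on the observed iterates, and also if they may be random. A deterministic adaptive rule has error $O(N^{-1.272})$. A random schedule, drawn without looking at the problem, has expected error $O(N^{-1.278})$. Both results hold in Hilbert spaces, for every smooth convex data term and every convex penalty, and neither uses momentum. The same separation holds for strongly convex functionals.

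## 1 Introduction

This paper proves that a data-driven step-size can be polynomially faster, in the worst case, than every deterministic sequence of step-sizes chosen in advance.

Many regularized learning schemes minimize the sum of a smooth data term and a convex, nonsmooth penalty. Rosasco, Mosci, Santoro, Verri and Villa [16] treated the lasso, its structured variants, multiple kernel learning and multi-task learning with one iterative projection algorithm. They computed an optimal a priori constant step-size and compared it with the adaptive rules of Barzilai and Borwein [4]. In their experiments the adaptive choice needed tens to hundreds of times fewer iterations. They noted that it had no theoretical support, and left adaptive and iteration-dependent step-sizes for future study.

The a priori side of this comparison has since been settled. Occasional long steps improve gradient descent [8], and the silver schedule of Altschuler and Parrilo [1, 2] replaces the rate $N^{-1}$ by $N^{-\nu}$. Bok and Altschuler [6] extended this rate to penalized problems. A sequence of lower bounds [12, 18, 11] ended with the proof that $N^{-\nu}$ is optimal among predetermined schedules. Jeong and Hong [10] prove this for all real step-sizes, and credit the nonnegative case to Li.

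Less is known on the adaptive side. The projected Barzilai–Borwein method can cycle [7]. The guarantees we know for safeguarded rules without momentum are of order $N^{-1}$ [13, 20], which is worse than the a priori optimum. Random step-sizes give full acceleration on separable functions [3], but that analysis does not cover general convex functionals. To our knowledge, no step-size rule of any kind was known to beat the silver rate on this class.

We give two such rules. The silver schedule separates two blocks of iterations by the longest step that preserves a certain inequality. We take a slightly longer step and bound the resulting loss. The loss is repaid by a short extra block, which needs to be executed only in a small fraction of the cases. The first rule selects these cases by tossing a coin. The second selects them by comparing the observed loss with a running reserve.

Several ingredients are borrowed. The inequality that we propagate, and the length of the safe long step, are versions of the composition rules of Grimmer, Shu and Wang [9] and of Zhang and Jiang [19]. Averaged affine minorants are standard accuracy certificates [14]. The reserve is a capital process in the sense of Shafer and Vovk [17]. The new ingredients are the two compensation inequalities, Propositions 3 and 4, and the rules built on them.

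Section 2 contains the setting, the main theorem and the inequalities behind it. Section 3 describes the two rules, and Section 4 specializes them to some regularization schemes. Section 5 discusses what remains open. All proofs are collected in Appendix A.

## 2 Iterative Projection with Variable Step-Sizes

We first state the main result. We then attach a number, the slack, to any block of consecutive iterations, and study how it behaves when blocks are joined.

### 2.1 Setting

Let $\mathcal H$ be a real Hilbert space and consider

$$\min_{f\in\mathcal H}\ \mathcal E(f),\qquad \mathcal E=F+J .$$

The data term $F:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient. The penalty $J:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and includes the regularization parameter. We assume that a minimizer $f^*$ exists, and set $\mathcal E^*=\mathcal E(f^*)$ and $R=\|f^0-f^*\|$. The algorithm is

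$$f^{p}=\operatorname{prox}_{(h_p/L)J}\Big(f^{p-1}-\frac{h_p}{L}\nabla F(f^{p-1})\Big), \tag{1}$$

and we call $h_p>0$ the *length* of the step. If $J$ is one-homogeneous, then $\operatorname{prox}_{\lambda J}=I-\pi_{\lambda K}$, where $\pi_{\lambda K}$ is the projection onto $\lambda K$ and $K=\partial J(0)$. In that case (1) is Algorithm 1 of [16], with $\sigma=L/(2h_p)$.

**The silver barrier** [10]. There is $c_0>0$ such that, for every $N$ and every fixed $h_1,\dots,h_N$, some problem with $J=0$ and $R>0$ has

$$\mathcal E(f^N)-\mathcal E^*\ge c_0LR^2N^{-\nu},\qquad \nu=1.27155\ldots \tag{2}$$

We use (2) only for comparison.

**Theorem 1** *There is a universal constant $C$ such that the following hold for every $N\ge1$.*

*(a) There is a deterministic rule that chooses each $h_p>0$ from the previous iterates and the function values and gradients observed at them, such that for every problem as above*

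$$\mathcal E(f^N)-\mathcal E^*\le C\,LR^2\,N^{-1.272}.$$

*(b) There is a probability distribution on schedules $(h_1,\dots,h_N)\in(0,\infty)^N$, depending only on $N$, such that for every problem as above*

$$\mathbb E\big[\mathcal E(f^N)-\mathcal E^*\big]\le C\,LR^2\,N^{-1.278}.$$

Thus (2) extends neither to adaptive rules nor to random schedules. From here on, except in Sections 3.3 and 4, we divide $\mathcal E$ by $L$ and assume $L=1$.

### 2.2 Runs and Their Slack

Consider one step of length $h$ from $x$ to $y$. Put $v=(x-y)/h$. The definition of the proximal map gives $\xi=v-\nabla F(x)\in\partial J(y)$. The step therefore provides a subgradient

$$g=\nabla F(y)+\xi\in\partial\mathcal E(y)$$

and an affine minorant of $\mathcal E$ with slope $v$,

$$\ell(z)=F(x)+\langle\nabla F(x),z-x\rangle+J(y)+\langle\xi,z-y\rangle .$$

A *run* $P$ is a nonempty finite sequence of consecutive steps. Its length $T$ is the sum of their lengths. We write $x_P$ and $y_P$ for its first and last points, and $g_P$ for the subgradient provided by its last step.

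Let $\ell_P$ be the average of the minorants of the steps of $P$, weighted by their lengths. It is a minorant of $\mathcal E$ with slope $u_P=(x_P-y_P)/T$. Define

$$\varepsilon_P=\mathcal E(y_P)-\ell_P(y_P)\ge0,\qquad \Gamma_P=\|u_P\|^2-\frac{2\varepsilon_P}{T},\qquad s_P=\Gamma_P-\|g_P\|^2 .$$

We call $s_P$ the *slack* of $P$. If $Q$ starts at $y_P$, then $PQ$ denotes the concatenated run.

**Proposition 1** *(i) Every run $P$ of length $T$ satisfies*

$$T^2\|g_P\|^2+2T\big(\mathcal E(y_P)-\mathcal E^*\big)+\|y_P-f^*\|^2\le\|x_P-f^*\|^2-T^2s_P. \tag{3}$$

*(ii) A single step of length at most $1$ has nonnegative slack and does not increase $\mathcal E$.*

*(iii) If $P$ and $Q$ are consecutive runs of lengths $A$ and $\delta$, then*

$$(A+\delta)^2\Gamma_{PQ}=A^2\Gamma_P+\delta^2\Gamma_Q+2A\big(\mathcal E(y_P)-\mathcal E(y_Q)\big), \tag{4}$$

$$(A+\delta)^2(s_{PQ}-s_Q)\ge A^2(\Gamma_P-\Gamma_Q). \tag{5}$$

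By (3), a run of length $T$ from $f^0$ with nonnegative slack has error at most $R^2/(2T)$. The aim is to build a long run from few steps while controlling its slack.

### 2.3 Long Steps and Their Compensation

Let $P=P_1SP_2$, where $P_1$ and $P_2$ are runs of lengths $A$ and $B$, and $S$ is a single step of length $b$. Set $M=A+b+B$ and define $\Lambda$ by

$$M^2s_P=A^2s_{P_1}+M^2s_{P_2}+\Lambda . \tag{6}$$

**Proposition 2** *If $bM\le AB$, then $\Lambda\ge0$.*

For $A=B$ this allows $b=(\sqrt2-1)A\approx0.414A$. Doubling the number of steps then multiplies the length by $1+\sqrt2$, which gives the silver rate.

For larger $b$ the quantity $\Lambda$ can be negative. The next two propositions say that, when this happens, a short run $Q$ placed before the long step or after $P_2$ must produce a gain.

**Proposition 3** *Let $A=B=a$ and $b=0.45a$. For every run $Q$ of length $0.05a$ starting at $y_{P_1}$,*

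$$81\,\Lambda+19\,a^2\big(\|g_{P_1}\|^2-\Gamma_Q\big)\ge0 .$$

**Proposition 4** *Let $A=B=a$ and $b=0.42a$. For every run $Q$ of length $0.058a$ starting at $y_{P_2}$,*

$$\Lambda+\tfrac3{16}\,a^2\big(\Gamma_{P_2}-\Gamma_Q\big)\ge0 .$$

In Proposition 3, the runs $Q$ and $SP_2$ are alternative continuations of $P_1$, and only one of them will be executed. Both propositions are useful because of (5). There the gain is multiplied by the squared length of the run *preceding* $Q$, whereas the extra work depends only on the length of $Q$.

## 3 Choosing the Step-Size

We now turn Propositions 3 and 4 into step-size rules. Each procedure below advances iteration (1) from the current iterate. No iterate is discarded or combined with another one.

### 3.1 A Random A Priori Choice

**Algorithm 1** Random step-sizes

```
procedure RAND(T)
  if T ≤ 1 then take one step of length T and return
  a := T / 2.45
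  RAND(a)
  toss a new independent coin:
    with probability 0.81:  step of length 0.45a;  RAND(a)
    with probability 0.19:  RAND(0.05a);  step of length 0.42a;  RAND(0.98a)
```

Both outcomes have total length $T$. The whole schedule can be drawn before the data are seen.

**Theorem 2** *For $T\ge1$, the run $P$ produced by RAND$(T)$ from $f^0$ satisfies*

$$\mathbb E\Big[T^2\|g_P\|^2+2T\big(\mathcal E(y_P)-\mathcal E^*\big)+\|y_P-f^*\|^2\Big]\le R^2 .$$

*Its expected number of steps is at most $43\,T^{0.7824}$.*

### 3.2 An Adaptive Choice

In Proposition 4 the loss is observed before we decide whether to execute $Q$. This makes it possible to do without the coin. We keep a positive reserve $W$. A loss that is small compared with $W$ is paid from it, and a larger loss triggers the short run, which increases $W$. Since $W$ cannot grow too much, the short runs are rare.

We use the constants

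$$c=5.91228,\qquad q=0.78616,\qquad \theta=\frac{3}{16\cdot2.42^2}=0.03201\ldots$$

**Algorithm 2** Adaptive step-sizes

```
Require: T0 ≥ 1
take one step of length 1, with subgradient g0;  stop if g0 = 0
W := ‖g0‖²                       (W is shared by all calls)
ADAPT(T0, T0²)

procedure ADAPT(T, ω)
  if T ≤ 1 then take one step of length T and return
  a := T/c;   ω' := ω/c²
  P1 := ADAPT(a, ω')
  S  := step of length 0.42a
  P2 := ADAPT(a, (1−θ)·2.42²·ω')
  d := −Λ/(θa²) − 2.42²·s(P2)    (Λ is given by (6) for P1 S P2)
  φ := (T/T0)^q / 2500
  χ := 1 if ω'd > φW, and 0 otherwise
  W := (1 + (χ−θ)φ)·W
  if χ = 1 then Q := ADAPT(0.058a, 2.478²·ω')
  step of length 1.01428a
  P3 := ADAPT((2.478 − 0.058χ)a, ω)
```

For either value of $\chi$, the call has total length $ca=T$. By (4), the slacks can be updated from scalars alone. Beyond the vectors needed for one step of (1), the rule stores $O(1+\log T_0)$ numbers.

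**Theorem 3** *The last iterate $y$ and the last subgradient $g$ of Algorithm 2 satisfy*

$$T_0^2\|g\|^2+2T_0\big(\mathcal E(y)-\mathcal E^*\big)+\|y-f^*\|^2\le R^2 .$$

*The number of steps is at most $76\,T_0^{\,q}\big(1+43\log(1+T_0^2)\big)$.*

### 3.3 The Strictly Convex Perturbation

In [16] a term $\mu\|f\|^2$ is added to the data term as a preconditioner. Put $\kappa=\max\{L/\mu,2\}$. To reach relative accuracy $\eta$, the best constant step-size needs on the order of $\kappa\log(1/\eta)$ iterations. The best predetermined schedule needs on the order of $\kappa^{1/\nu}\log(1/\eta)$, where $1/\nu=0.78643\ldots$ [1, 10]. Restarting our rules lowers this exponent.

**Corollary 1** *Let $\Sigma$ be the set of minimizers, and assume $\mathcal E(f)-\mathcal E^*\ge\mu\operatorname{dist}(f,\Sigma)^2$ for all $f$. Let $0<\eta\le1/2$.*

*Repeating Algorithm 2 with $T_0=\kappa$ multiplies $\operatorname{dist}(\cdot,\Sigma)^2$ by at most $\eta$ within $O(\kappa^{0.7862}\log(1/\eta))$ steps. Repeating RAND$(\kappa)$ does so in expectation, with $O(\kappa^{0.7824}\log(1/\eta))$ expected steps.*

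## 4 Examples

The rules change only the step-size, so they apply to any scheme whose proximal map can be evaluated.

### 4.1 Lasso, elastic net and block penalties

Let $F(\beta)=\|\Psi\beta-\mathbf y\|^2+\mu\|\beta\|^2$ and $J(\beta)=2\tau\sum_jw_j|\beta_j|$. Iteration (1) becomes

$$\beta^p=\mathbf S_{\tau/\sigma_p}\Big(\big(1-\tfrac{\mu}{\sigma_p}\big)\beta^{p-1}+\tfrac1{\sigma_p}\Psi^T(\mathbf y-\Psi\beta^{p-1})\Big),\qquad \sigma_p=\frac{\|\Psi\|^2+\mu}{h_p},$$

where $\mathbf S$ is weighted soft-thresholding. Theorem 1 applies for $\mu\ge0$, and Corollary 1 for $\mu>0$. With blockwise thresholding, the same holds for the group lasso, multiple kernel learning and multi-task learning. The square loss can be replaced by the logistic loss.

### 4.2 Overlapping groups and total variation

For $J(f)=\sum_{k=1}^n\|\mathcal J_kf\|$ the projection usually has no closed form. As shown in [16], $\pi_{\lambda K}(z)$ is obtained by minimizing $\frac12\|\lambda\mathcal J^Tv-z\|^2$ subject to $\|v_k\|\le1$ for all $k$, where $\mathcal J=(\mathcal J_1,\dots,\mathcal J_n)$.

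This inner problem fits our setting, with an indicator function as the penalty. Starting from $v=0$, we have $L=\lambda^2\|\mathcal J\|^2$ and $R^2\le n$. By the projection inequality, the objective gap is at least $\frac12\|\lambda\mathcal J^Tv-\pi_{\lambda K}(z)\|^2$. The adaptive rule therefore gives

$$\|\lambda\mathcal J^Tv^N-\pi_{\lambda K}(z)\|^2\le2C\lambda^2\|\mathcal J\|^2\,n\,N^{-1.272}.$$

## 5 Conclusions

Adaptive step-sizes are faster in the worst case than all deterministic a priori schedules, and so are random ones. This agrees with (2): every schedule drawn by Algorithm 1 has a bad problem, but no problem is that bad for most of the schedules drawn.

The gains in the exponent are small and the constants are large. The results separate classes of step-size rules. They do not compete with momentum methods, which attain $N^{-2}$ [5], and they say nothing about the Barzilai–Borwein formulas themselves. Both rules also use $L$ and a prescribed horizon. We do not expect $1.272$ or $1.278$ to be optimal, and the best adaptive and random exponents remain unknown.

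## A Proofs

We begin with an identity. For a run $P$ of length $T$ and any $z\in\mathcal H$, the relation $x_P-y_P=Tu_P$ gives

$$\|x_P-z\|^2-\|y_P-z\|^2=T^2\|u_P\|^2+2T\big(\ell_P(y_P)-\ell_P(z)\big).$$

By the definition of $\Gamma_P$, this reads

$$\|x_P-z\|^2-\|y_P-z\|^2=T^2\Gamma_P+2T\big(\mathcal E(y_P)-\ell_P(z)\big). \tag{7}$$

Let $Q$ be a run of length $\delta$ with $\mathcal E(x_Q)<\infty$. Taking $z=x_Q$ in (7) and using $\ell_Q\le\mathcal E$, we obtain

$$\mathcal E(x_Q)-\mathcal E(y_Q)\ge\frac\delta2\big(\Gamma_Q+\|u_Q\|^2\big)\ge\delta\,\Gamma_Q. \tag{8}$$

If $\ell'$ is any affine minorant of $\mathcal E$, with slope $m$, then $\mathcal E(y_Q)\ge\ell'(x_Q)-\delta\langle m,u_Q\rangle$. Combining this with the first inequality in (8) gives

$$\Gamma_Q+\|u_Q-m\|^2\le\|m\|^2+\frac2\delta\big(\mathcal E(x_Q)-\ell'(x_Q)\big). \tag{9}$$

In particular,

$$\Gamma_Q+\|u_Q-g\|^2\le\|g\|^2\qquad\text{for every }g\in\partial\mathcal E(x_Q). \tag{10}$$

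**Proof 1 (Proposition 1)** Part (i) is (7) with $z=f^*$, together with $\ell_P(f^*)\le\mathcal E^*$.

For (ii), consider a step of length $h\le1$ from $x$ to $y$, so that $\nabla F(y)-\nabla F(x)=g-v$. A convex function with $1$-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|\nabla F(y)-\nabla F(x)\|^2 .$$

Hence the gap $\varepsilon=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ of the step is at most $-h\langle g-v,v\rangle-\frac12\|g-v\|^2$. It follows that

$$\frac{2\varepsilon}h\le\|v\|^2-\|g\|^2+\Big(1-\frac1h\Big)\|g-v\|^2\le\|v\|^2-\|g\|^2 .$$

So the slack is nonnegative. Then $\Gamma\ge0$, and (8) shows that $\mathcal E$ does not increase.

For (iii), add (7) for $P$ and for $Q$ and compare with (7) for $PQ$. Since $(A+\delta)\ell_{PQ}=A\ell_P+\delta\ell_Q$, we get (4). By (8), the last term of (4) is at least $2A\delta\,\Gamma_Q$. Subtracting $(A+\delta)^2\Gamma_Q$ from both sides gives (5), because $g_{PQ}=g_Q$. ∎

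Next we compute $\Lambda$ for $P=P_1SP_2$. We use subscripts $1$ and $2$ for $P_1$ and $P_2$, and write

$$v=u_S,\quad u=u_2,\quad r=v-u,\quad \zeta=\langle v,r\rangle,\quad \rho=\|g_1\|^2-\|v\|^2 .$$

We also put $\Delta=\mathcal E(y_1)-\mathcal E(y_2)$ and

$$w=y_1-y_2=bv+Bu=(b+B)v-Br .$$

Evaluating the minorants $\ell_S$ and $\ell_2$ at $y_1$ and $y_2$ gives four nonnegative numbers:

$$e=(\mathcal E-\ell_S)(y_1),\quad \beta=(\mathcal E-\ell_S)(y_2),\quad \alpha=(\mathcal E-\ell_2)(y_1),\quad \varepsilon=(\mathcal E-\ell_2)(y_2).$$

They satisfy $\beta=e-\Delta+\langle v,w\rangle$ and $\alpha=\varepsilon+\Delta-\langle u,w\rangle$. Therefore

$$\alpha+\beta-e-\varepsilon=\langle r,w\rangle=(b+B)\zeta-B\|r\|^2. \tag{11}$$

The vectors $g_1-\nabla F(y_1)$ and $v-\nabla F(y_1)$ are subgradients of $J$ at $y_1$ and at $y_S=y_1-bv$, respectively. Thus

$$e=J(y_1)-J(y_S)-\langle v-\nabla F(y_1),bv\rangle\le b\langle g_1-v,v\rangle ,$$

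which can be written as

$$\rho\ge\frac{2e}b+\|g_1-v\|^2. \tag{12}$$

Identity (7) for $S$, with $z=y_1$, gives $b^2\Gamma_S+2b\,\mathcal E(y_S)=2b(\mathcal E(y_1)-e)-b^2\|v\|^2$. Adding (7) over the three parts of $P$, we then find

$$M^2\Gamma_P=A^2\Gamma_1+B^2\Gamma_2+2(A+b)\Delta-2be-b^2\|v\|^2 .$$

Since $\Lambda=M^2(\Gamma_P-\Gamma_2)-A^2s_1$ and $M^2-B^2=(A+b)(M+B)$, this yields

$$\Lambda=A^2\rho-2be+(A+b)\big[(A-b)\|v\|^2+2\Delta-(M+B)\Gamma_2\big].$$

We now substitute

$$\Delta=(b+B)\|v\|^2-B\zeta+e-\beta,\qquad \Gamma_2=\|v\|^2-2\zeta+\|r\|^2-\frac{2\varepsilon}B .$$

The terms in $\|v\|^2$ cancel, and we are left with

$$\Lambda=A^2\rho+2Ae+(A+b)\Big[2M\zeta-(M+B)\|r\|^2-2\beta+\frac{2(M+B)}B\,\varepsilon\Big]. \tag{13}$$

None of (7)–(13) uses the value of $L$. Multiplying $\mathcal E$ by $a$ and dividing all lengths by $a$ leaves the iterates and $\Lambda$ unchanged, and multiplies every $\Gamma$ and $\|g\|^2$ by $a^2$. We may therefore take $a=1$ when proving Propositions 3 and 4.

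**Proof 2 (Proposition 2)** Eliminate $\zeta$ from (13) by means of (11), and use $\rho\ge2e/b$. The coefficient of $e$ becomes

$$\frac{2A^2}b+2A-\frac{2(A+b)M}{b+B}=\frac{2(A+b)}{b(b+B)}\big(AB-b(b+B)\big).$$

Whenever $b(b+B)\le AB$ we can drop this term, and obtain

$$\Lambda\ge\frac{A+b}{b+B}\Big[(AB-bM)\|r\|^2+2M\alpha+2A\beta+2\Big(b+B+\frac{bM}B\Big)\varepsilon\Big]. \tag{14}$$

If $bM\le AB$, then (14) applies and all its terms are nonnegative. ∎

We come to the two compensation inequalities.

**Proof 3 (Proposition 3)** Here $A=B=1$, $b=0.45$ and $M=2.45$, and $Q$ has length $\delta=0.05$. Set $Z=\|g_1\|^2-\Gamma_Q$. By (10), $Z\ge\|g_1-u_Q\|^2$.

The two continuations are linked by evaluating the minorant of one at the endpoint of the other. The inequality $\ell_2(y_Q)\le\mathcal E(y_Q)$ says that

$$\alpha\ge\mathcal E(y_1)-\mathcal E(y_Q)-\delta\langle u,u_Q\rangle .$$

By (8), it follows that

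$$2\alpha\ge\delta\big(\Gamma_Q-\|u\|^2+\|u_Q-u\|^2\big)=\delta\big(\rho-Z+2\zeta-\|r\|^2+\|u_Q-u\|^2\big).$$

Identity (11) reads $2.9\,\zeta=2(\alpha+\beta-e-\varepsilon)+2\|r\|^2$. Inserting the bound on $\alpha$ gives

$$2.8\,\zeta\ge1.95\|r\|^2+0.05\big(\rho-Z+\|u_Q-u\|^2\big)+2(\beta-e-\varepsilon). \tag{15}$$

Identity (13) reads

$$\Lambda=\rho+2e+7.105\,\zeta-5.0025\|r\|^2-2.9\,\beta+10.005\,\varepsilon .$$

Multiply (15) by $7.105/2.8=2.5375$ and substitute. The coefficients of $\beta$ and $\varepsilon$ become $2.175$ and $4.93$. Dropping these two terms,

$$\Lambda\ge1.126875\,\rho-3.075\,e-0.054375\|r\|^2+0.126875\big(\|u_Q-u\|^2-Z\big).$$

By (12), the first two terms add up to at least $\|v-g_1\|^2$. Also $19/81-0.126875>0.107$. Hence

$$\Lambda+\tfrac{19}{81}Z\ge\|v-g_1\|^2+0.107\|g_1-u_Q\|^2+0.126\|u_Q-u\|^2-0.054375\|r\|^2 .$$

Now $r=(v-g_1)+(g_1-u_Q)+(u_Q-u)$, and $1+1/0.107+1/0.126<18.3$. By the Cauchy–Schwarz inequality, the three positive terms add up to at least $\|r\|^2/18.3$. Since $1/18.3>0.0546$, the right-hand side is nonnegative. ∎

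**Proof 4 (Proposition 4)** Here $A=B=1$, $b=0.42$ and $M=2.42$, and $Q$ has length $\delta=0.058$. Since $b(b+B)<1$, inequality (14) gives

$$\Lambda\ge-0.0164\|r\|^2+4.84\,\alpha+2\beta+4.8728\,\varepsilon. \tag{16}$$

Let $t=0.42/1.42=21/71$, and consider the minorant $\ell'=t\ell_S+(1-t)\ell_2$. Its slope is $m=u+tr=w/1.42$, and its gap at $y_2=x_Q$ is $t\beta+(1-t)\varepsilon$. By (9),

$$\Gamma_2-\Gamma_Q\ge\|u\|^2-\|m\|^2-2\varepsilon-\frac2\delta\big(t\beta+(1-t)\varepsilon\big).$$

By (11),

$$\|u\|^2-\|m\|^2=t^2\|r\|^2-2t\langle m,r\rangle=t^2\|r\|^2-\frac{2t}{1.42}(\alpha+\beta-e-\varepsilon).$$

Dropping the nonnegative term in $e$ and rounding each coefficient downwards, we get

$$\Gamma_2-\Gamma_Q\ge0.08748\|r\|^2-0.42\,\alpha-10.62\,\beta-25.87\,\varepsilon .$$

After multiplication by $3/16$, the four coefficients are $0.0164025$, $-0.07875$, $-1.99125$ and $-4.850625$. Adding (16) leaves only nonnegative terms. ∎

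We can now analyze the two algorithms. In each, the recursive calls form a finite tree. We call a call a *leaf* if its length is at most $1$, and *internal* otherwise. Each internal call takes fewer steps of its own than it has children. The total number of steps in the tree is therefore less than twice the number of leaves.

**Proof 5 (Theorem 2)** We show, by induction on the maximal depth of the recursion, that the run $P$ produced by RAND$(T)$ has $\mathbb E\,s_P\ge0$ for every starting point. All expectations are finite sums. For $T\le1$ the claim is Proposition 1(ii).

Let $T>1$, and let $P_1$ be the run of the first recursive call. For the analysis, generate both continuations from $y_{P_1}$, independently of the coin. Denote them by $SP_2$ and $QS'P_3$. For the first, (6) gives

$$T^2s_{P_1SP_2}=a^2s_{P_1}+T^2s_{P_2}+\Lambda .$$

For the second, $0.42\cdot2.45=1.05\cdot0.98$, so Proposition 2 applies to $(P_1Q)S'P_3$. Set $Z=\|g_{P_1}\|^2-\Gamma_Q$, so that $\Gamma_{P_1}-\Gamma_Q=s_{P_1}+Z$. Using (5),

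$$T^2s_{P_1QS'P_3}\ge(1.05a)^2s_{P_1Q}+T^2s_{P_3}\ge a^2s_{P_1}+(1.05a)^2s_Q+T^2s_{P_3}+a^2Z .$$

Each of $P_1,P_2,Q,P_3$ has nonnegative expected slack, by the induction hypothesis applied conditionally on its starting point. Averaging over the coin, we obtain

$$T^2\,\mathbb E\,s_P\ge\mathbb E\big[0.81\,\Lambda+0.19\,a^2Z\big]\ge0$$

by Proposition 3. The error bound now follows from (3).

To count the steps, put $q'=0.7824$. Direct evaluation gives

$$1.81+0.19\,(0.05^{q'}+0.98^{q'})<2.0153<2.0159<2.45^{q'}. \tag{17}$$

Every call has length at least $1/49$. We claim that a call of length $T\ge1/49$ has at most $(49T)^{q'}$ leaves in expectation. This is clear for $T\le1$, and (17) is the induction step. Since $2\cdot49^{q'}<43$, the theorem follows. ∎

**Proof 6 (Theorem 3)** Let $f^1$ be the point reached by the preliminary step. Proposition 1(i) and (ii) give

$$\|g_0\|^2+\|f^1-f^*\|^2\le R^2. \tag{18}$$

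If $g_0=0$, then $f^1$ is a minimizer and the claim follows. Otherwise the reserve starts at $W_0=\|g_0\|^2>0$ and stays positive. Let $W_{\rm end}$ be its final value.

*One call.* Consider an internal call ADAPT$(T,\omega)$. Let $s$ be the slack of its run, and let $P=P_1SP_2$. We claim that

$$c^2s\ge s_{P_1}+(1-\theta)\,2.42^2s_{P_2}+\chi\,2.478^2s_Q+c^2s_{P_3}+(\chi-\theta)d, \tag{19}$$

where the term in $Q$ is absent if $\chi=0$.

The second long step separates runs of lengths $2.42a$ and $2.478a$, in one order or the other. Since $1.01428\,c<2.42\cdot2.478$, Proposition 2 applies in both cases.

If $\chi=0$, Proposition 2 and (6) give

$$c^2s\ge s_{P_1}+2.42^2s_{P_2}+\frac{\Lambda}{a^2}+c^2s_{P_3}.$$

This is (19), because $-\theta d=\Lambda/a^2+\theta\,2.42^2s_{P_2}$.

If $\chi=1$, Proposition 2 and (5) give

$$c^2s\ge2.42^2(\Gamma_P-\Gamma_Q)+2.478^2s_Q+c^2s_{P_3}.$$

By (6) and by Proposition 4, respectively,

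$$2.42^2(\Gamma_P-\Gamma_{P_2})=s_{P_1}+\frac\Lambda{a^2},\qquad 2.42^2(\Gamma_{P_2}-\Gamma_Q)\ge-\frac{\Lambda}{\theta a^2}.$$

The two right-hand sides add up to $s_{P_1}+(1-\theta)(d+2.42^2s_{P_2})$, so (19) holds again.

*The whole run.* Multiply (19) by $\omega'$. The left-hand side becomes $\omega s$. On the right, the slack of each child is multiplied by exactly the weight passed to that child. For both values of $\chi$, the test in the algorithm ensures that

$$(\chi-\theta)\,\omega'd\ge(\chi-\theta)\,\varphi W ,$$

and the right-hand side is the change in $W$ at this test.

Sum these inequalities over all internal calls. The changes in $W$ telescope, and the leaves have nonnegative slack. The slack $s_0$ of the top call therefore satisfies

$$T_0^2s_0\ge W_{\rm end}-W_0. \tag{20}$$

In particular $T_0^2s_0\ge-\|g_0\|^2$. Together with (3) and (18), this proves the error bound.

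*Short runs are rare.* Applying (10) to the top call gives $s_0\le\|g_0\|^2=W_0$. By (20), $W_{\rm end}\le(1+T_0^2)W_0$.

Index the internal calls by $j$. We use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $\varphi_j\le0.0004$ and $\theta+0.0004<0.0325$. This gives

$$\log(1+T_0^2)\ge\sum_j\log\big(1+(\chi_j-\theta)\varphi_j\big)\ge\sum_j\varphi_j(\chi_j-0.0325).$$

By the definition of $\varphi_j$,

$$\sum_jT_j^{\,q}(\chi_j-0.0325)\le2500\,T_0^{\,q}\log(1+T_0^2). \tag{21}$$

*Counting the leaves.* With errors below $10^{-6}$,

$$c^q=4.043178,\quad 2.478^q=2.040923,\quad 2.42^q=2.003274,\quad 0.058^q=0.106624 .$$

Set $D=0.058^q+2.42^q-2.478^q$. Then $0<D<0.06898$ and

$$2+2.478^q+0.0325\,D<4.04317<c^q .$$

For the children $i$ of an internal call $j$, it follows that

$$\sum_iT_i^{\,q}-T_j^{\,q}=\frac{T_j^{\,q}}{c^q}\big(2+2.478^q+\chi_jD-c^q\big)\le\frac D{c^q}\,T_j^{\,q}(\chi_j-0.0325).$$

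Summing over $j$, and using (21) and $2500D/c^q<43$, we obtain

$$\sum_{\text{leaves }i}T_i^{\,q}\le T_0^{\,q}\big(1+43\log(1+T_0^2)\big).$$

Every leaf has length at least $0.058/c>1/102$, and $102^q<38$. There are thus at most $38\,T_0^{\,q}(1+43\log(1+T_0^2))$ leaves. The number of steps, including the preliminary one, is at most twice this. ∎

It remains to pass to a prescribed number of iterations, and to the strongly convex case.

**Proof 7 (Theorem 1)** By Proposition 1, steps of length $1$ do not increase $\mathcal E$, and one such step from $f^0$ gives error at most $R^2/2$. Bounded values of $N$ are therefore covered by enlarging $C$. For the same reason, a run with fewer than $N$ steps can be completed with steps of length $1$.

(a) Since $1.272\,q<1$, for large $N$ the bound in Theorem 3 with $T_0=N^{1.272}$ is at most $N$. The error is then at most $R^2/(2T_0)$.

(b) For $N\ge86$, let $T=(N/86)^{1/0.7824}$. By Theorem 2 and Markov's inequality, RAND$(T)$ takes at most $N$ steps with probability at least $1/2$. This event does not depend on the problem. Draw the schedule conditionally on it. Since the error is nonnegative, its conditional expectation is at most twice its unconditional expectation, hence at most $R^2/T$. Finally, $1/0.7824>1.278$. ∎

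**Proof 8 (Corollary 1)** Apply Theorem 3 or Theorem 2 from a point $x$, taking for $f^*$ the minimizer closest to $x$. After normalization to $L=1$, the growth assumption gives $2\kappa(\mathcal E(y)-\mathcal E^*)\ge2\operatorname{dist}(y,\Sigma)^2$. Hence

$$3\operatorname{dist}(y,\Sigma)^2\le\operatorname{dist}(x,\Sigma)^2,$$

in conditional expectation for the random rule. So $\lceil\log_3(1/\eta)\rceil$ repetitions suffice. The logarithm in Theorem 3 is absorbed because $q<0.7862$. ∎

## References

[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.

[2] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790, 2024.

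[4] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8(1):141–148, 1988.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[6] J. Bok and J. M. Altschuler. Accelerating proximal gradient descent via silver stepsizes. In *Conference on Learning Theory*, 2025.

[7] Y.-H. Dai and R. Fletcher. Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming. *Numer. Math.*, 100:21–47, 2005.

[8] B. Grimmer. Provably faster gradient descent via long steps. *SIAM J. Optim.*, 34(3), 2024.

[9] B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024.

[10] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[11] M. Jung, H. Cho, and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.

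[12] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[13] Y. Malitsky and K. Mishchenko. Adaptive proximal gradient method for convex optimization. In *Advances in Neural Information Processing Systems*, 2024.

[14] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35(1):52–78, 2010.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[16] L. Rosasco, S. Mosci, M. Santoro, A. Verri, and S. Villa. Iterative projection methods for structured sparsity regularization. Technical Report MIT-CSAIL-TR-2009-050, 2009.

[17] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[18] Y. Ye and K. Liu. Improved gradient descent lower bounds beyond Nesterov. arXiv:2609.02855, 2026.

[19] Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395, 2024.

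[20] D. Zhou, S. Ma, and J. Yang. AdaBB: adaptive Barzilai–Borwein method for convex optimization. arXiv:2401.08024, 2024.
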